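# Which Block Selection Rules Make Regularization by Denoising Converge?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Block coordinate regularization by denoising (BC-RED) solves an estimation problem one block at a time, with a prior given by a nonexpansive denoiser. We determine the block orders for which it converges with a fixed step-size. An arbitrary sequence of blocks gives geometric convergence on every linear problem if and only if each limit of its pattern frequencies is a nondegenerate mixture of i.i.d. laws. The same condition characterizes local convergence for differentiable denoisers. Consequently, the digits of a normal number match the asymptotic rate of random sampling, while any limit that is not such a mixture causes exponential divergence for some strictly contractive linear denoiser. We also treat rules that adapt to the relative sizes of the block residuals. Greedy selection can diverge, and so can every smooth rule of this kind that is not constant. The results apply to block coordinate fixed-point iterations in general.

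## I. Introduction

Regularization by denoising (RED) [2] estimates a vector from noisy measurements by balancing a data-fidelity term against a denoiser. Sun, Liu, and Kamilov [1] made it scalable with BC-RED, which updates one block of the unknown per iteration. Their analysis draws the blocks independently. Their experiments favor reshuffled epochs, and they note that the difference between the two rules is not understood. Practical denoisers generally have nonsymmetric Jacobians [3], so there is no objective function that decreases whichever block is chosen. The selection rule may therefore decide whether the algorithm converges at all.

The same issue arises for every block coordinate iteration of a nonexpansive operator. Independent sampling converges with a fixed step-size [4]–[6], and its probabilities may drift by a summable amount [7]. Chow, Wu, and Yin [8] proved convergence of cyclic and shuffled orders with vanishing steps, or with a small step that depends on a strong monotonicity constant. They found both orders faster than independent sampling in practice. Random permutations are provably beneficial on certain convex quadratics [9], [10]. They also restore convergence in expectation [12] on the examples where cyclic multi-block ADMM diverges [11]. These works study particular rules. Chazan and Miranker [13] characterized the matrices that converge under all asynchronous schedules. We exchange the quantifiers and characterize the schedules that converge for all nonexpansive matrices.

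Our main result is a necessary and sufficient condition on an individual sequence of blocks, with no assumption of randomness, periodicity, or stationarity. The condition is that the sequence be asymptotically exchangeable and keep using all blocks together. It admits explicit deterministic schedules, and it excludes every other form of lasting dependence, however weak or long-ranged. Our second result concerns rules that read the current residual, such as greedy selection and importance sampling. We also correct the convergence theorem of [1], which fails under its stated hypothesis, while keeping its block-wise step-size.

## II. Background

Fix $b\ge2$ and write $\mathbb R^n=\mathbb R^{n_1}\times\dots\times\mathbb R^{n_b}$. Let $P_i$ be the orthogonal projector onto block $i$. Given a data-fidelity term $g$, a denoiser $D$, and $\tau>0$, RED seeks a zero of

$$G(x)=\nabla g(x)+\tau(x-D(x)).$$

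With $G_i=P_iG$ and a step-size $\gamma>0$, BC-RED is the iteration

$$x^k=x^{k-1}-\gamma\,G_{i_k}(x^{k-1}).\tag{1}$$

For $g=0$ this is the block coordinate Krasnosel'skii–Mann iteration of $D$ with relaxation $\alpha=\gamma\tau$. A problem is *affine* if $g$ is quadratic and $D$ is affine.

Suppose that $g=0$, $\alpha<1$, and $D$ is nonexpansive with a fixed point $x^*$. Under uniform independent sampling, $\|x^k-x^*\|^2$ is a nonnegative supermartingale. It thus resembles the capital of a gambler betting on the next block. Schnorr and Stimm [14] showed that a finite automaton can win against a sequence exactly when the sequence is not normal, and their theorem motivates ours. The difficulty here is that the gambler must be a single nonexpansive matrix acting through (1), possibly with a very small step.

## III. Block Selection Rules

A *schedule* is a sequence $i_1,i_2,\dots$ in $\{1,\dots,b\}$. A *word* $w$ is a finite string of indices, of length $|w|$. We call $\nu$ a *limit law* of the schedule along an infinite set $\mathcal T$ of times if, for every word $w$,

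$$\nu(w)=\lim_{t\in\mathcal T}\ \frac1t\,\#\{k\le t:\ i_ki_{k+1}\cdots i_{k+|w|-1}=w\}.$$

Each limit law is the law of a stationary process. The limit laws of a schedule form a nonempty compact set under convergence on every word.

For a probability vector $p$, let $\nu_p$ be the law of i.i.d. draws from $p$. A *mixture* is a law $\int\nu_p\,d\pi(p)$. It is *nondegenerate* if $\pi$ gives positive weight to the vectors $p$ whose entries are all positive. A schedule is *normal* if its only limit law is the uniform i.i.d. law. An example is the sequence obtained by writing $1,2,3,\dots$ in base $b$ and concatenating the digits [16].

We write $*$ for an unspecified letter, so that $\nu(v*w)=\sum_i\nu(viw)$. We use the following form of the theorem of de Finetti and Ryll-Nardzewski [15].

**Proposition 1.** *A stationary law $\nu$ is a mixture if and only if*

$$\nu(v*w)=\nu(vw)\quad\text{for all nonempty words }v,w.\tag{2}$$

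Indeed, (2) and stationarity say that deleting a coordinate preserves the law. All subsequences then have the same law, which is the hypothesis in [15].

We also consider *residual-driven rules*. Such a rule picks block $i$ with conditional probability

$$p_i\big(\|G_1(x^{k-1})\|^2,\dots,\|G_b(x^{k-1})\|^2\big),$$

where $p(cq)=p(q)$ for all $c>0$. The rule is *smooth* if $p$ is continuously differentiable on $(0,\infty)^b$. Sampling in proportion to a power of $\|G_i\|$ is smooth, and so is any blend of this with uniform sampling. The *greedy* rule picks a block with the largest residual.

## IV. Convergence Analysis

We first treat independent selection, then arbitrary schedules, and finally residual-driven rules. The theorems are proved in the appendix.

### A. Independent Selection

**Assumption 1.** *The operator $G$ has a zero.*

**Assumption 2.** *The function $g$ is convex and $\nabla g$ is $L$-Lipschitz. Each $P_i\nabla g$ is $L_{\max}$-Lipschitz under changes of block $i$ alone.*

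**Assumption 3.** *The denoiser $D$ is nonexpansive on $\mathbb R^n$.*

In place of Assumption 3, [1, Theorem 1] asks only that each $P_iD$ be nonexpansive under changes of block $i$. This is not enough. Take two scalar blocks, $\tau=1$, $g(x)=\|x\|^2/4$, and $D(x_1,x_2)=(2x_2,2x_1)$. The hypotheses of [1] hold for $\gamma\le2/5$. However, both updates preserve the region $\{x_1,x_2\ge1\}$, where the entries of $G(x)$ sum to at most $-1$. The proof in [1] applies a one-block inequality to $x$ and $x^*$, which may differ in every block.

Write $d_g(x,x^*)=g(x)-g(x^*)-\langle\nabla g(x^*),x-x^*\rangle$.

**Theorem 1.** *Under Assumptions 1–3, let the blocks be i.i.d. with probabilities $p_i>0$. Suppose that either*

*(a) $\gamma<1/(L/2+\tau)$, or*

*(b) $p$ is uniform and $\gamma<1/(L_{\max}+\tau)$.*

*Then $\sup_k\mathbb E\|x^k\|^2<\infty$, $\sum_k\mathbb E\|G(x^k)\|^2<\infty$, and $x^k$ converges almost surely to a zero of $G$. In case (b), for every zero $x^*$,*

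$$\frac1t\sum_{k<t}\mathbb E\|G(x^k)\|^2\le\frac{b\,\big(\|x^0-x^*\|^2+2\gamma\,d_g(x^0,x^*)\big)}{\gamma^2\,\big(1-\gamma(L_{\max}+\tau)\big)\,t}.$$

Case (a) is known [4], [5]. Case (b) covers the step-sizes proposed in [1]. Its proof adapts a potential that combines distance and function value, as in coordinate minimization [17].

### B. Arbitrary Schedules

The next theorem turns any violation of (2) into a divergent problem.

**Theorem 2.** *Let $\gamma,\tau>0$, and let $\nu$ be a stationary law that is not a mixture. There are $c>0$ and a rational matrix $D$ with $\|D\|<1$, depending only on $\nu$ and $\gamma\tau$, with the following property. Run (1) with $g=0$ and any schedule that has limit law $\nu$ along $\mathcal T$. Then, for Lebesgue-almost every $x^0$,*

$$\|x^t\|\ge e^{ct}\quad\text{for all large }t\in\mathcal T.$$

*If (2) fails for $v,w$, blocks of size $2(|v|+|w|+1)$ suffice. If $\nu(a*^ka')$ depends on the number $k\ge0$ of stars for some letters $a,a'$, blocks of size $4$ suffice.*

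The choice $g=0$ is only a normalization. For any matrix $A$ and small $\mu>0$, the data term $\frac\mu2\|Ax\|^2$ and the contractive denoiser $D+\frac\mu\tau A^{\mathsf T}A$ give the same $G$.

Now fix $\gamma,\tau$ with $\gamma\tau<1$. A problem with $b$ blocks, of any sizes, is *admissible* if it satisfies Assumptions 1–3 and condition (a). A zero $x^*$ is *regular* if $\nabla g$ and $D$ are differentiable at $x^*$ and the Jacobian of $G$ there is invertible.

**Theorem 3.** *For any schedule, the following are equivalent.*

1. *On every admissible affine problem, and from every $x^0$, BC-RED converges geometrically to a zero of $G$.*
2. *On every admissible problem, each regular zero has a neighborhood from which BC-RED converges to it geometrically.*
3. *Every limit law of the schedule is a nondegenerate mixture.*

The criterion does not involve $\gamma$, so a smaller fixed step admits no additional schedules. It also has no counterpart for gradient denoisers. If $G=\nabla f$, condition (a) ensures that no update increases $f$, whatever the order.

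### C. Residual-Driven Rules

An adaptive rule changes its schedule with the problem, so Theorem 2 does not apply to it. Such rules need a separate argument.

**Theorem 4.** *Let $\gamma,\tau>0$. Consider the greedy rule, or any smooth residual-driven rule that is not constant on $(0,\infty)^b$. There is a nonexpansive matrix $D$ with blocks of size $4$ such that, with $g=0$, the residual $\|G(x^t)\|$ grows exponentially, almost surely, for every $x^0$ in a nonempty open set.*

In particular, adding even a small amount of importance sampling to the uniform rule destroys its convergence guarantee.

## V. Consequences and Examples

For affine problems, randomness can be removed without any loss in the asymptotic rate. Let $\lambda$ be the top Lyapunov exponent [19] of the residual under uniform independent sampling. This is its almost sure exponential rate from the worst starting point.

**Corollary 1.** *Consider an affine problem satisfying Assumptions 1–3, with either step-size bound of Theorem 1. Every normal schedule gives*

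$$\limsup_{t\to\infty}\tfrac1t\log\|G(x^t)\|\le\lambda<0.$$

The proof is in Appendix C. For stationary random schedules, the characterization is global even for nonlinear denoisers.

**Corollary 2.** *A stationary random schedule gives almost sure convergence to a zero, on every admissible problem and from every $x^0$, if and only if it is a mixture of i.i.d. laws with all probabilities positive.*

*Proof.* For sufficiency, condition on $p$ and apply Theorem 1.

For necessity, the ergodic theorem shows that almost every path has its ergodic component as its only limit law. An ergodic mixture is i.i.d. Suppose that the component is not i.i.d. with positive probability. There are countably many rational matrices, so by Theorem 2 one of them has unbounded iteration matrices with positive probability. Some basis vector $x^0$ then diverges with positive probability. Finally, a component with $p_i=0$ never updates block $i$, and it fails for $g=0$, $D=0$. ∎

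**Common rules.** The following rules meet the last condition of Theorem 2, so blocks of size $4$ defeat them.

- *Epochs.* Suppose that each epoch of $b$ steps is a permutation, chosen in any way that does not depend on the problem. Under any limit law, the number of occurrences of $a$ in $K$ steps has bounded variance. If $\nu(a*^ka)=c$ for all $k$, this variance would be $K^2(c-b^{-2})+K(b^{-1}-c)$, which is unbounded.
- *Periodic schedules.* If the period is $K$ and at least two letters occur, then $\nu(aa)<\nu(a)=\nu(a*^{K-1}a)$ for each letter $a$ that occurs.
- *Irreducible Markov chains that are not i.i.d.* If the pair frequencies did not depend on the lag, the transition matrix would equal the Cesàro limit of its powers, whose rows are identical.

**A small example.** Take two blocks, each equal to $\mathbb C\cong\mathbb R^2$, and write $\mathrm j=\sqrt{-1}$. Let $g=0$ and $\gamma\tau=1/2$. Let $D$ be unitary, with eigenvalue $(60-11\mathrm j)/61$ on $(1,1)$ and $-\mathrm j$ on $(1,-1)$. Put $\epsilon=(1+11\mathrm j)/244$ and $B=(1+\mathrm j)/4$. In expectation, two uniform independent updates multiply $(1,1)$ by $(1-\epsilon)^2$, which has modulus below one. A reshuffled epoch multiplies it by

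$$(1-\epsilon)^2-B\epsilon=\frac{59538-6078\,\mathrm j}{59536},$$

which has modulus above one. Dependence between the blocks lets the fast mode $B$ feed the slowly rotating mode $\epsilon$. The proofs of Theorems 2 and 4 use this mechanism.

**Convex optimization.** Block coordinate Douglas–Rachford splitting [4], [5] is (1) with $g=0$ and $D=(2\,\mathrm{prox}_f-I)(2\,\mathrm{prox}_h-I)$. Every symmetric matrix of norm below one is such a factor for a strongly convex quadratic. If $\|D\|<\rho<1$, then

$$\frac1\rho\begin{pmatrix}0&D\\D^{\mathsf T}&0\end{pmatrix}\cdot\rho\begin{pmatrix}0&I\\I&0\end{pmatrix}=\begin{pmatrix}D&0\\0&D^{\mathsf T}\end{pmatrix}.$$

Let block $i$ consist of the $i$th blocks of both halves. The counterexamples used for Theorem 3 are strict contractions, so they embed in this way. Hence condition 3 is also necessary and sufficient for this method to converge geometrically on all sums of two strongly convex quadratics.

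**No fixed block size suffices in Theorem 2.** Fix the block sizes. For a word $w$ of length $K$, let $\Phi_w$ be the error propagation matrix of an affine problem. The entries of $\Phi_w\otimes\Phi_w$ are polynomials of degree at most $2K$ in the $n^2$ entries of the Jacobian of $G$. By Carathéodory's theorem, a distribution on at most $n^4\binom{2K+n^2}{n^2}+1$ words reproduces their uniform average as polynomials.

Concatenate independent words from this distribution. On every affine problem of the given size, the mean squared error at multiples of $K$ equals that of uniform sampling. The terms of degree one show that the block frequencies are uniform. The limit law is ergodic, and its entropy rate is $O(n^2\log K/K)$. For large $K$ it is therefore not a mixture.

## VI. Conclusion and Future Work

A schedule gives geometric convergence on all linear problems exactly when its pattern statistics are those of nondegenerate, conditionally independent sampling. Smooth adaptation to the relative block residuals yields no further convergent rules.

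These are worst-case statements. The divergent denoisers depend on the rule and the step-size, and their growth can be slow, so they do not contradict the experiments in [1] and [8]. For deterministic schedules and nonlinear denoisers, our convergence result is only local. We have not treated adaptive rules with memory or updates of several blocks at once.

## Appendix A. Proof of Theorem 1

Fix a zero $x^*$. Put $a=\nabla g(x)-\nabla g(x^*)$ and $h=G(x)-a$. Assumptions 2 and 3 give the standard cocoercivity bounds

$$L\langle a,x-x^*\rangle\ge\|a\|^2,\qquad 2\tau\langle h,x-x^*\rangle\ge\|h\|^2.$$

By Cauchy–Schwarz, $(L+2\tau)\langle G(x),x-x^*\rangle\ge\|G(x)\|^2$.

**(a)** Let $V(x)=\frac1{2\gamma}\sum_i\|P_i(x-x^*)\|^2/p_i$. Its expected change in one step is

$$-\langle G(x),x-x^*\rangle+\tfrac\gamma2\|G(x)\|^2\le-\Big(\tfrac1{L+2\tau}-\tfrac\gamma2\Big)\|G(x)\|^2.$$

**(b)** Let $V(x)=\frac1{2\gamma}\|x-x^*\|^2+d_g(x,x^*)$, and write $G$ for $G(x)$. By the block descent lemma, $b$ times the expected change of $V$ is at most

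$$-\langle G,x-x^*\rangle+\tfrac\gamma2\|G\|^2-\gamma\langle a,G\rangle+\tfrac{\gamma^2L_{\max}}2\|G\|^2.$$

We have $\langle G,x-x^*\rangle\ge\|h\|^2/(2\tau)$, and

$$-\gamma\langle a,G\rangle=-\gamma\|G\|^2+\gamma\langle h,G\rangle\le-\gamma\|G\|^2+\tfrac{\|h\|^2}{2\tau}+\tfrac{\gamma^2\tau}2\|G\|^2.$$

The total is therefore at most $-\frac\gamma2\big(1-\gamma(L_{\max}+\tau)\big)\|G\|^2$.

**(c)** In both cases, telescoping gives the stated moment bounds. Almost surely, the iterates are bounded and $G(x^k)\to0$. Also, the nonnegative supermartingale $V(x^k)$ converges for each $x^*$ in a countable dense set of zeros. Since $V$ is jointly continuous in $(x,x^*)$, it converges for every zero. Choose $x^*$ to be a cluster point of the iterates. Then $V(x^k)\to0$, so $x^k\to x^*$. ∎

## Appendix B. Proof of Theorem 2

We identify complex vectors with real vectors of twice the dimension. Put

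$$\alpha=\gamma\tau,\qquad\kappa=2b/\alpha,\qquad\beta=\min\{1,\alpha\}/(2b),\qquad\epsilon=\mathrm j\eta+\kappa\eta^2,$$

where $\eta$ is real and $|\eta|\le1/\kappa$.

### A family of denoisers

The first lemma is a dilation in the manner of Naimark. It replaces the block projectors by positive definite matrices.

**Lemma 1.** *Let*

$$Q_i=\begin{pmatrix}q_i&u_i^*\\u_i&R_i\end{pmatrix},\qquad0\prec Q_i\preceq2I,$$

*be Hermitian matrices on $\mathbb C\times\mathbb C^d$, and let $B\in\mathbb C^{d\times d}$ satisfy $B+B^*\succeq\kappa B^*B$. Define*

$$W=[\,Q_1^{1/2}\ \cdots\ Q_b^{1/2}\,],\qquad C=\mathrm{diag}(\epsilon,B),\qquad D_\eta=I-\alpha^{-1}W^*CW.$$

*Then $D_\eta$ is nonexpansive on $(\mathbb C^{d+1})^b$. With $g=0$, an update of block $i$ acts on $(s,z)=Wx$ by*

$$s^+=s-\epsilon q_is-u_i^*Bz,\qquad z^+=(I-R_iB)z-\epsilon u_is.\tag{3}$$

*Moreover, $\gamma^2\|G_i(x)\|^2=(CWx)^*Q_i(CWx)$.*

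*Proof.* We have $2\,\mathrm{Re}\,\epsilon\ge\kappa|\epsilon|^2$, so $C+C^*\succeq\kappa C^*C$. Since $WW^*=\sum_iQ_i\preceq2bI$,

$$I-D_\eta^*D_\eta=\alpha^{-1}W^*\big(C+C^*-\alpha^{-1}C^*WW^*C\big)W\succeq0.$$

The other claims follow from $\gamma G=W^*CW$ and $WP_iW^*=Q_i$. ∎

### Growth to first order

The second lemma is a standard invariant-graph perturbation argument, related to [18]. We need its constants to be uniform over all schedules.

**Lemma 2.** *Let*

$$M_i=\begin{pmatrix}I_N&F_i\\0&X_i\end{pmatrix},\qquad\theta=\max_i\|X_i\|<1,$$

*be real matrices. Let $E_i$ be real matrices partitioned in the same way, and let $c_1>0$. There are $\eta_0,c_2>0$ with the following property. If $|\eta|\le\eta_0$ and $\|\tilde M_i-M_i-\eta E_i\|\le c_1\eta^2$, then for every schedule and every $t$,*

$$N\log\|\tilde M_{i_t}\cdots\tilde M_{i_1}\|\ge\eta\sum_{k=1}^t\mathrm{tr}\big(E^{11}_{i_k}+F_{i_k}T_{k-1}\big)-c_2\eta^2t,$$

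*where $T_0=0$ and $T_k=X_{i_k}T_{k-1}+E^{21}_{i_k}$.*

*Proof.* Put $Z_0=0$ and

$$\Lambda_k=\tilde M^{11}_{i_k}+\tilde M^{12}_{i_k}Z_{k-1},\qquad Z_k=\big(\tilde M^{21}_{i_k}+\tilde M^{22}_{i_k}Z_{k-1}\big)\Lambda_k^{-1}.$$

Let $\rho=(1+\max_i\|E_i\|)/(1-\theta)$. If $\|Z_{k-1}\|\le\rho|\eta|$, then $\Lambda_k=I+O(\eta)$ is invertible and

$$Z_k=X_{i_k}Z_{k-1}+\eta E^{21}_{i_k}+O(\eta^2).$$

The implied constants do not depend on $k$ or on the schedule. For small $\eta$ this gives $\|Z_k\|\le\rho|\eta|$, so the bound holds for all $k$. Since $\theta<1$, it also gives $Z_k=\eta T_k+O(\eta^2)$. Therefore

$$\log|\det\Lambda_k|=\eta\,\mathrm{tr}\big(E^{11}_{i_k}+F_{i_k}T_{k-1}\big)+O(\eta^2).$$

By induction, the upper left block of $\tilde M_{i_t}\cdots\tilde M_{i_1}$ is $\Lambda_t\cdots\Lambda_1$. Its norm is at least the $N$th root of its absolute determinant. ∎

### Detecting dependence

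For $d\times d$ matrices $X=(X_1,\dots,X_b)$ and a word $w=w_1\cdots w_k$, write $X_w=X_{w_k}\cdots X_{w_1}$, with $X_\emptyset=I$. For letters $a,a'$, define

$$S_{aa'}(X)=\sum_w\nu(awa')X_w.$$

The coefficients of the words of any one length sum to at most one. Hence $S_{aa'}$ is holomorphic on the convex domain $\Omega=\{X:\max_i\|X_i\|<1\}$.

In Lemma 1, take $q_i=1$ and $\|u_i\|<1/2$. Let the Hermitian matrices $R_i$ range over a small neighborhood of $I$, and let $B$ range over a small complex neighborhood of $\beta I$. Then the hypotheses of Lemma 1 hold, and the matrices $X_i=I-R_iB$ give a point of $\Omega$. Define

$$m=\sum_{a,a'}u_{a'}^*\,B\,S_{aa'}(X)\,u_a.\tag{4}$$

**Lemma 3.** *Suppose that $m$ is real for all these parameters. Then (2) holds whenever $|v|+|w|=d$. If $d=1$, then $\nu(a*^ka')$ does not depend on $k$.*

*Proof.* **(a)** For fixed $u_i$ and $R_i$, the function $B\mapsto m$ is holomorphic and real, so its derivative vanishes. Differentiate along $B(I+\sigma Y)$ at $\sigma=0$, where $Y$ is any matrix. Along this curve, $X_i$ has derivative $-(I-X_i)Y$. We obtain $\sum_{a,a'}u_{a'}^*B\Delta_{aa'}u_a=0$, where

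$$\Delta_{aa'}=Y\,S_{aa'}(X)-\sum_{v,i,w}\nu(aviwa')\,X_w(I-X_i)YX_v.$$

Here $v$ and $w$ range over all words, including the empty one.

**(b)** Since $X_wX_i=X_{iw}$, the terms containing $X_i$ sum to $\sum_{v}\sum_{w\ne\emptyset}\nu(avwa')X_wYX_v$. The term $YS_{aa'}$ supplies the case $w=\emptyset$. All series converge absolutely, so

$$\Delta_{aa'}=\sum_{v,w}\big[\nu(avwa')-\nu(av*wa')\big]\,X_wYX_v.\tag{5}$$

**(c)** The identity in (a) holds for all small complex vectors $u_1,\dots,u_b$, and $B$ is invertible. Polarization gives $\Delta_{aa'}=0$. Taking $B=\beta I$, we see that (5) vanishes on a nonempty open set of Hermitian tuples $X$ in $\Omega$. The Hermitian matrices are a real form of $\mathbb C^{d\times d}$. By the identity theorem, (5) vanishes on all of $\Omega$, for every $Y$.

**(d)** Fix $v,w$ with $|v|+|w|+2=d$. Consider the path $e_1\to e_2\to\dots\to e_d$ of basis vectors. Label its edges in order by the letters of $v$, one special mark, and the letters of $w$. Let $X_i$ be one half of the sum of the matrices $e_{k+1}e_k^*$ over the edges labeled $i$. Let $Y=e_{k+1}e_k^*$ for the marked edge. Then $X\in\Omega$, and the $(d,1)$ entry of (5) is

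$$2^{-(d-2)}\big[\nu(avwa')-\nu(av*wa')\big].$$

This proves (2) for the words $av$ and $wa'$.

If $d=1$, take $Y=1$ and every $X_i$ equal to a scalar $\xi$. The coefficient of $\xi^k$ in (5) is $(k+1)[\nu(a*^ka')-\nu(a*^{k+1}a')]$, which must vanish. ∎

### Completion of the proof

**(a)** By Proposition 1 and Lemma 3, we can fix parameters with $\mathrm{Im}\,m\ne0$. We may take $d=|v|+|w|$ for any violation of (2), or $d=1$ if the pair frequencies depend on the lag. The blocks have real dimension $2(d+1)$.

**(b)** Let $r$ be the projection of $x$ onto $\ker W$. Since $W$ is onto, $(s,r,z)$ are linear coordinates, and they do not depend on $\eta$. Group them as $(s,r)$ and $z$, and let $N$ be the real dimension of the first group.

The update matrix for $D_\eta$ is $I-P_iW^*CW$. At $\eta=0$ it has the form $M_i$ of Lemma 2, with $X_i=I-R_iB$. Its first-order term $E_i$ reads only the coordinate $s$. By (3), it contributes $-\mathrm js$ to $s$ and $-\mathrm ju_is$ to $z$. Hence $T_k$ maps $(s,r)$ to $-\mathrm j\zeta_ks$, where

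$$\zeta_0=0,\qquad\zeta_k=X_{i_k}\zeta_{k-1}+u_{i_k}.$$

The $s$-row of $F_i$ is $-u_i^*B$. The real trace of a complex matrix is twice the real part of its complex trace, so

$$\mathrm{tr}\big(E^{11}_{i_k}+F_{i_k}T_{k-1}\big)=-2\,\mathrm{Im}\big(u_{i_k}^*B\zeta_{k-1}\big).$$

**(c)** Expand the recursion for $\zeta_k$. Each occurrence of $awa'$ in $i_1\cdots i_t$ contributes $u_{a'}^*BX_wu_a$ to $\sum_{k\le t}u_{i_k}^*B\zeta_{k-1}$. Since $\|X_w\|\le\theta^{|w|}$, dominated convergence shows that this sum, divided by $t$, tends to $m$ along $\mathcal T$.

**(d)** Let $D$ be any real matrix with $\|D-D_\eta\|\le2\eta^2$, and let $\Phi_t$ be the product of its first $t$ update matrices. Lemma 2 applies with a constant $c_1$ independent of $\eta$, and gives

$$\liminf_{t\in\mathcal T}\frac Nt\log\|\Phi_t\|\ge-2\eta\,\mathrm{Im}\,m-c_2\eta^2.$$

Choose a small $\eta$ that makes the right side positive. Then choose a rational $D$ close enough to $(1-\eta^2)D_\eta$ that $\|D\|<1$ and $\|D-D_\eta\|\le2\eta^2$. These choices depend only on $\nu$ and $\alpha$.

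**(e)** Let $v_t$ be a leading unit right singular vector of $\Phi_t$. In any fixed ball, the set $\{x:|\langle x,v_t\rangle|<t^{-2}\}$ has measure $O(t^{-2})$. By the Borel–Cantelli lemma, almost every $x^0$ satisfies $\|\Phi_tx^0\|\ge t^{-2}\|\Phi_t\|$ for all large $t$. ∎

## Appendix C. Proofs of Theorem 3 and Corollary 1

### Sufficiency

**(a)** Consider an admissible affine problem, with $G(x)=J(x-x^*)$. The residual $r^k=J(x^k-x^*)$ satisfies $r^k=(I-\gamma JP_{i_k})r^{k-1}$. Let $\Psi_w$ be the product of these matrices along $w$, restricted to the range of $J$. Fix $\theta\in(0,1)$ and put

$$N(w)=\max\{\|\Psi_w\|,\theta^{|w|}\},\qquad\phi_K(\nu)=\frac1K\sum_{|w|=K}\nu(w)\log N(w).$$

The functions $\phi_K$ are continuous and uniformly bounded. Since $N$ is submultiplicative, $\phi_{2K}\le\phi_K$ on stationary laws. Let $\phi$ be their limit along powers of two.

**(b)** If all $p_i>0$, Theorem 1 shows that $\mathbb E\|\Psi_wr\|^2\to0$ under $\nu_p$ as $|w|\to\infty$, for each $r$ in the range of $J$. Applying this to a basis gives $\mathbb EN(w)^2<1$ for long words. By Jensen's inequality, $\phi(\nu_p)<0$.

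**(c)** For a general $p$, let $P$ project onto the blocks with $p_i>0$. The matrix $I-J/(L/2+\tau)$ is nonexpansive, and so is its transpose. Hence $J^{\mathsf T}$ is cocoercive. If $v=Pv$ and $PJ^{\mathsf T}v=0$, then $\langle J^{\mathsf T}v,v\rangle=0$, and so $J^{\mathsf T}v=0$. It follows that $PJP$ and $PJ$ have the same range.

The problem obtained by freezing the unused blocks at any values therefore has a zero, and it is admissible. By Theorem 1, $\mathbb EN(w)^2$ is bounded in $|w|$. Hence $\phi(\nu_p)\le0$.

**(d)** Assume condition 3. By (b), (c), and dominated convergence, $\phi(\nu)<0$ for every limit law. The open sets $\{\phi_K<0\}$ increase along powers of two and cover the compact set of limit laws. So there are $K$ and $c>0$ with $\phi_K<-c$ on that set. Consequently,

$$\limsup_{t\to\infty}\frac1{Kt}\sum_{k=1}^t\log N(i_k\cdots i_{k+K-1})<-c.\tag{6}$$

**(e)** For each $k$,

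$$\|r^{k+K-1}\|\le N(i_k\cdots i_{k+K-1})\,\|r^{k-1}\|.\tag{7}$$

If a residual vanishes, the iteration stops at a zero. Otherwise, multiply (7) over $k\le t$ and cancel to obtain

$$\prod_{l=t}^{t+K-1}\|r^l\|\le\prod_{l=0}^{K-1}\|r^l\|\ \prod_{k=1}^tN(i_k\cdots i_{k+K-1}).$$

One step increases the residual by at most a constant factor. Together with (6), this gives $\|r^t\|\le c'e^{-ct}\|r^0\|$, with $c'$ independent of $x^0$. Since $\|x^{t+1}-x^t\|\le\gamma\|r^t\|$, statement 1 follows.

**(f)** Let $x^*$ be a regular zero with Jacobian $J$. The linearized problem is admissible, so (6) holds for it. Define $r^k=J(x^k-x^*)$, whose norm is equivalent to $\|x^k-x^*\|$.

There are finitely many words of length $K$, and each has $N(w)>0$. By differentiability, (7) therefore holds with an additional factor $e^{cK/2}$ whenever $x^{k-1}$ lies in a small ball around $x^*$. Step (e) gives $\|r^t\|\le c'e^{-ct/2}\|r^0\|$ as long as the earlier iterates lie in that ball. If $x^0$ is close enough to $x^*$, they all do, by induction. This proves statement 2.

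### Necessity

We exhibit linear problems with $g=0$ and $\|D\|<1$ on which geometric convergence fails. Their unique zero is regular, so by scaling they refute both statements 1 and 2.

If some limit law is not a mixture, apply Theorem 2.

Otherwise, suppose that the limit law along $\mathcal T$ is a degenerate mixture. It gives zero mass to every word containing all $b$ letters. Split the schedule into *rounds*, each ending as soon as all letters have appeared in it. Let $n_t$ count the rounds completed by time $t$. For every $K$, rounds of length at most $K$ have density zero along $\mathcal T$, and at most $t/K$ rounds are longer. Hence $n_t/t\to0$ along $\mathcal T$.

Take scalar blocks, $D=\mathbf 1\mathbf 1^{\mathsf T}/(2b)$, and $x^0=\mathbf 1$. The update is

$$x_i^+=(1-\alpha)x_i+\frac\alpha{2b}\sum_lx_l.$$

Suppose that a round starts with all entries at least $\mu>0$. Before each of its steps, some entry has not yet been changed in this round, so $\sum_lx_l\ge\mu$. All entries therefore remain at least $\mu/(2b)$ throughout the round. Thus $\|x^t\|\ge(2b)^{-n_t-1}$, which rules out geometric convergence. ∎

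### Proof of Corollary 1

The only limit law is the uniform i.i.d. law $\nu$. The inequalities in step (e) give $\limsup_t\frac1t\log\|r^t\|\le\phi_K(\nu)$ for every $K$ and $\theta$. Let $\theta\downarrow0$ and take the infimum over $K$. The result is $\inf_K\frac1K\mathbb E\log\|\Psi_w\|$, taken over uniform words of length $K$, which equals $\lambda$ [19]. Step (b) shows that $\lambda<0$ under either step-size bound. ∎

## Appendix D. Proof of Theorem 4

**Lemma 4.** *If a smooth rule $p$ is not constant, there are $q\in(0,1]^b$ and $u\in\mathbb R^b$ with*

$$\langle u,p(q)\rangle=0,\qquad\chi:=u^{\mathsf T}p'(q)\,u\ne0,$$

*where $p'$ is the Jacobian. Moreover, $\sum_ip_i(q)u_i^2>0$.*

*Proof.* Suppose that no such pair exists. By scale invariance, none exists with $q\in(0,\infty)^b$. Put $\omega(q)=p(q)/\langle p(q),q\rangle$. Then $u^{\mathsf T}\omega'u=0$ whenever $u\perp\omega$. Homogeneity gives $\omega'q=-\omega$, and differentiating $\langle\omega,q\rangle=1$ gives $\omega'^{\mathsf T}q=-\omega$. Writing any $v$ as $u+\langle\omega,v\rangle q$ with $u\perp\omega$, we obtain

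$$v^{\mathsf T}\omega'v=-\langle\omega,v\rangle^2.$$

For positive vectors $q,a$, the function $f(t)=\langle\omega(q+t(a-q)),a-q\rangle$ thus satisfies $f'=-f^2$. Hence $(1+f(0))(1-f(1))=1$, that is,

$$\langle\omega(q),a\rangle\,\langle\omega(a),q\rangle=1.$$

Let $\ell_a$ be the linear form $\langle\omega(a),\cdot\rangle$. The last identity shows that $1/\ell_a$ is additive in $a$. So $\ell_a\ell_{a'}=\ell_{a+a'}(\ell_a+\ell_{a'})$ on the positive orthant, and hence on $\mathbb R^b$. If $\ell_a$ and $\ell_{a'}$ were linearly independent, a point where they equal $1$ and $-1$ would contradict this. So all the vectors $\omega(a)$ are parallel and $p$ is constant, a contradiction.

For the last claim, suppose that $u$ is supported where $p_i(q)=0$. Each such $p_i$ has a minimum at $q$, so its gradient vanishes there. This would give $\chi=0$. ∎

**(a)** Let $q\in(0,1]^b$ and $u\in\mathbb R^b$. Apply Lemma 1 with $d=1$, $\eta\ne0$, and

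$$B=\beta(1+\mathrm j),\qquad Q_i=\begin{pmatrix}q_i&\delta u_i\\\delta u_i&q_i\end{pmatrix},$$

where $0<\delta<1$ and $\delta|u_i|<q_i$. Note that $|1-q_iB|<1$. For $s\ne0$, define $y$ by $Bz=-\delta\epsilon sy$. Then (3) becomes

$$\frac{s^+}s=1-\epsilon(q_i-\delta^2u_iy),\qquad y^+=\frac{(1-q_iB)y+Bu_i}{1-\epsilon(q_i-\delta^2u_iy)},$$

and

$$\gamma^2\|G_i\|^2=|\epsilon s|^2\big[q_i(1+\delta^2|y|^2)-2\delta^2u_i\,\mathrm{Re}\,y\big].\tag{8}$$

A sufficiently large disc $|y|\le\rho$, independent of $\delta$, is invariant under every update when $\eta$ is small. On this disc, uniformly in $\delta$,

$$y^+=(1-q_iB)y+Bu_i+O(\eta),\qquad\log\Big|\frac{s^+}s\Big|=-\eta\delta^2u_i\,\mathrm{Im}\,y+O(\eta^2).\tag{9}$$

Since $Q_i\succ0$, exponential growth of $|s|$ implies exponential growth of $\|G\|$.

**(b) The greedy rule.** Take $q=(1,1,\frac12,\dots,\frac12)$, $u=(1,-1,0,\dots,0)$, and $\delta=\frac12$. By (8), the rule selects block 2 when $\mathrm{Re}\,y>0$ and block 1 when $\mathrm{Re}\,y<0$.

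The number $y_*=B/(2-B)$ has positive real and imaginary parts. At $\eta=0$, the recursion for $y$ exchanges $y_*$ and $-y_*$ and contracts by the factor $|1-B|$ near them. For small $\eta>0$, it therefore maps two small discs around $\pm y_*$ into each other. On these discs, $-u_i\,\mathrm{Im}\,y$ is bounded below by a positive constant for the selected block. By (9), $|s|$ grows exponentially.

**(c) Smooth rules.** Take $q,u$ from Lemma 4, set $|\eta|=\delta^5$, and start with $s\ne0$ and $|y|<\rho$. Below, $o(1)$ denotes a quantity that tends to zero with $\delta$, uniformly on the disc. Square brackets denote averages over $i$ with weights $p_i(q)$. Thus $[u]=0$ and $[u^2]>0$.

By (8) and scale invariance, the selection probabilities are

$$p\Big(q-\frac{2\delta^2\,\mathrm{Re}\,y}{1+\delta^2|y|^2}\,u\Big).$$

The conditional mean of $u_i$ is therefore $-2\delta^2(\chi\,\mathrm{Re}\,y+o(1))$. By (9), the conditional means given the past satisfy

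$$\begin{aligned}
\mathbb E\log|s^+/s|&=\eta\delta^4\big(\chi\,\mathrm{Im}(y^2)+o(1)\big),\\
\mathbb E\,y^+&=(1-[q]B)\,y+o(1),\\
\mathbb E\,(y^+)^2&=\big(1-2[q]B+[q^2]B^2\big)y^2-2B^2[qu]\,y+B^2[u^2]+o(1).
\end{aligned}$$

**(d)** All three random variables are bounded. By the strong law for martingale differences, their time averages almost surely agree asymptotically with those of their conditional means.

The second line shows that every limit point of the time average of $y$ is $o(1)$. The third then shows that every limit point of the time average of $y^2$ is $\sigma+o(1)$, where

$$\sigma=\frac{[u^2]}{2[q]/B-[q^2]}.$$

Since $B$ is not real, $\mathrm{Im}\,\sigma\ne0$. Give $\eta$ the sign of $\chi\,\mathrm{Im}\,\sigma$ and take $\delta$ small. By the first line, almost surely,

$$\liminf_{t\to\infty}\frac1t\log|s_t|\ge\tfrac12\,\delta^9\,|\chi\,\mathrm{Im}\,\sigma|>0.\qquad∎$$
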